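# An output-polynomial method for separated continuous-time fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of a ratio of two affine integral functionals under separated constraints. The velocity lies in a compact convex set, the state satisfies convex constraints, the cost coefficients of the state are constant, and the denominator has a known positive lower bound. We first show that the associated parametric problem becomes strongly convex when time is regarded as a function of the slope of the running cost. This leads to an adaptive discretization that locates the switching times.

For rational polyhedral data, the method computes an $\varepsilon$-optimal control in time polynomial in the input size, $\log(1/\varepsilon)$ and the least number $N^*$ of constant pieces of an optimal control. The dimension is part of the input, and neither nondegeneracy nor knowledge of $N^*$ is required. If the denominator is constant, an exact optimal control is computed in time polynomial in the input size and $N^*$. This case includes separated continuous linear programs with linear data and bounded controls. Finally, two examples show that the dependence on $N^*$ cannot be removed unless P = PSPACE, and that a double integrator cannot be admitted unless P = NP.

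2020 *Mathematics Subject Classification.* 90C32; 49M25; 90C05; 68Q25.

*Keywords.* Continuous-time fractional programming, Separated continuous linear programming, Adaptive discretization, Output-polynomial algorithm.

## 1. Introduction

In continuous-time fractional programming (CTFP), one minimizes the quotient of two integrals taken along a controlled trajectory. Bykadorov et al. [4] applied the parametric approach of Dinkelbach [7] to affine integrands and linear dynamics. Wen and Wu [25, 26] combined it with time discretization for linear ratio and max-min problems.

The present work starts from the paper of Yang, Noori Skandari and Zhang [27], who proposed a Legendre pseudospectral method for nonlinear CTFP in pursuit of exponential accuracy. Their convergence theorem gives no rate. It also assumes that the discrete controls have a uniformly convergent subsequence, so it does not cover optimal controls that must jump. The rates of Hager et al. [10] for piecewise polynomial collocation require coercivity and smoothness on each mesh interval. The underlying difficulty is to find the switching times.

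This difficulty is already present in separated continuous linear programming (SCLP), which models scheduling and fluid queueing networks [1]. Pullan [18, 19] and Luo and Bertsimas [12] proved that piecewise constant optimal controls exist for piecewise linear data, and developed algorithms that move or add breakpoints. Philpott and Craddock [17] gave an adaptive method, and Bampou and Kuhn [2] used polynomial approximations. Fleischer and Sethuraman [8] obtained an approximation scheme whose running time is polynomial in $1/\varepsilon$. Weiss [24] and Shindin and Weiss [22] found finite simplex-type algorithms, with exponential worst-case behaviour.

As far as we know, no method for this class has been shown to run in time polynomial in the sizes of the problem and of its solution. The purpose of this paper is to give one, for the separated CTFP problem (1)-(4) under the bounds (5). Let $L=\log_2(R/\varepsilon)$, where $R$ is the bound on the data in (5). We prove the following.

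* For general convex constraints and every $N$, it suffices to solve $O(L)$ convex programs on meshes of $O(NL)$ intervals to match, within $\varepsilon$, the best control with $N$ constant pieces and free switching times. The implied constants are absolute.
* For rational polyhedral data, the optimal ratio is found within $\varepsilon$ in time polynomial in the input size, $\log(1/\varepsilon)$ and $N^*$. For a constant denominator the solution is found exactly.
* For rational polyhedral data, the best control with $N$ pieces can be matched within $\varepsilon$ in polynomial time also when the objective is the maximum of several ratios.
* Without the factor $N^*$, approximating the optimal value of an SCLP problem to a precision given in binary is PSPACE-hard. With one double integrator, no bound of the above type holds unless P = NP.

The method therefore does not cover the general nonlinear dynamics of [27], and the last item explains why a restriction is needed.

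The main new ingredient is Theorem 3.2. It adds two trajectories at equal slopes of their running costs, rather than at equal times. This is Minkowski addition of plane convex curves, and the resulting inequality is related to the Brunn–Minkowski inequality [21] and to displacement convexity [13]. The monotonicity of the slope along an optimal trajectory is known in SCLP [12, 19, 24]. Our count of the parameter updates adapts an argument of Radzik [20].

Section 2 states the problem, and Section 3 gives its strongly convex form. Section 4 describes the method, and Section 5 analyzes one discrete problem. Section 6 contains the main theorems. The examples are in Section 7 and the conclusions in Section 8.

## 2. Problem statement

We consider the problem

$$\text{Minimize}\quad J(x)=\frac{\mathcal F(x)}{\mathcal G(x)}=\frac{\int_0^1 f^Tx(t)\,dt+f_0(x(0),x(1))}{\int_0^1 g^Tx(t)\,dt+g_0(x(0),x(1))}\tag{1}$$

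$$\text{subject to}\quad \dot x(t)=u(t)\in U\quad\text{for almost all } t\in[0,1],\tag{2}$$

$$(t,x(t))\in X,\quad 0\le t\le1,\tag{3}$$

$$(x(0),x(1))\in E.\tag{4}$$

Here $x:[0,1]\to\mathbb R^n$ is absolutely continuous, $f,g\in\mathbb R^n$, and $f_0,g_0$ are affine. The sets $U\subset\mathbb R^n$ and $E\subset\mathbb R^{2n}$ are compact and convex, and $X\subset\mathbb R^{1+n}$ is closed and convex.

We assume that the problem is feasible, and that we know numbers $R\ge2$, $G_-$ and $G_+$ such that

$$|\mathcal F(x)|\le R,\qquad \frac1R\le G_-\le\mathcal G(x)\le G_+\le R,\qquad |f^Tu|,\ |g^Tu|\le R\tag{5}$$

for all feasible $x$ and all $u\in U$. Put $\kappa=G_+/G_-$. The feasible set is compact in $C([0,1];\mathbb R^n)$, so the optimal value $J^*$ is attained.

The data are called *rational polyhedral* if $U$, $X$ and $E$ are given by rational linear inequalities and all other data, including the bounds in (5), are rational. Their total bit length is denoted by $S$.

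**Remark 2.1.** The SCLP problem with linear data is

$$\min\int_0^1\big(c_0+(1-t)c_1\big)^Tu\,dt,\qquad \int_0^tAu(s)\,ds\le a_0+a_1t,\quad Hu\le b,\quad u\ge0.\tag{6}$$

If its control set is bounded, the substitution $x(t)=\int_0^tu$ gives (1)-(4) with $\mathcal G\equiv1$. A number $R$ of polynomial bit length is then provided by the standard bounds on vertices of polytopes. Ratios of two such functionals are covered in the same way when (5) is known.

Data that change at finitely many given times are also covered. One rescales every stage to $[0,1]$, stacks the stages in a longer state vector, and puts the matching conditions in $E$. This changes the number of pieces of a control by at most a factor equal to the number of stages.

A *polygon* is a feasible trajectory that is piecewise affine, so that its control is piecewise constant. Its *nodes* are the endpoints of its pieces. Let $J_N^*$ be the infimum of $J$ over polygons with at most $N$ pieces. Let $N(\delta)$ be the least number of pieces of a polygon with $J\le J^*+\delta$, and put $N^*=N(0)$.

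The set $K=\{(h,hu):h\ge0,\ u\in U\}$ is a convex cone. Every feasible trajectory satisfies

$$\big(t'-t,\ x(t')-x(t)\big)\in K\qquad\text{for } t\le t'.\tag{7}$$

Conversely, the polygons with at most $N$ pieces are described by the set $Q_N$ of chains $(t_j,x_j)_{j=0}^N$ in $X$ such that $t_0=0$, $t_N=1$, $(x_0,x_N)\in E$, and consecutive differences lie in $K$. For polyhedral data $Q_N$ is a polytope.

It follows that replacing an arc of a feasible trajectory by its chord preserves feasibility. In particular, polygons are dense in the feasible set, and a polygon with one piece exists.

For $|\lambda|\le R^2$, define $c=f-\lambda g$, $\ell=f_0-\lambda g_0$ and

$$\Phi_\lambda(x)=\mathcal F(x)-\lambda\mathcal G(x)=\int_0^1c^Tx\,dt+\ell(x(0),x(1)),\qquad F(\lambda)=\min_{x\text{ feasible}}\Phi_\lambda(x).\tag{8}$$

**Lemma 2.2.** (see [7]) *The function $F$ is decreasing, and the optimal solutions of (1)-(4) are the minimizers of $\Phi_{J^*}$. If $F(\lambda)\ge-\gamma$ with $\gamma\ge0$, then $J^*\ge\lambda-\gamma/G_-$.*

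*Proof.* All three statements follow from $\Phi_\lambda(x)=\mathcal G(x)(J(x)-\lambda)$ and $\mathcal G\ge G_->0$. □

The next lemma is known for SCLP [12, 19]. We include a proof for the form (1)-(4).

**Lemma 2.3.** *If $U$ and $X$ are polyhedra, then $N^*<\infty$.*

*Proof.* Let $x$ be optimal, take $\lambda=J^*$, and put $C=c^Tx$. The function $C$ is convex. Otherwise it lies strictly above one of its chords on some open interval, and replacing that arc of $x$ by its chord decreases $\Phi_\lambda$.

Divide the times into finitely many classes, according to the inequalities of $X$ active at $(t,x(t))$ and those of $U$ active at $\dot x(t)$. Let $T$ be a class of positive measure. For almost all $t\in T$, the vector $\dot x(t)$ solves a fixed linear system. This system consists of the active inequalities of $U$ and the time derivatives of the active inequalities of $X$, all written as equations. Let $d$ solve the corresponding homogeneous system.

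Choose a short interval on which the other inequalities of $X$ are uniformly slack, and which contains sets $T_1,T_2\subset T$ with the following properties. They have equal positive measure, $T_1$ lies to the left of $T_2$, and the other inequalities of $U$ are uniformly slack on both. Adding $\sigma(1_{T_1}-1_{T_2})d$ to $\dot x$ preserves feasibility for small $|\sigma|$. It changes $\Phi_\lambda$ by a nonzero multiple of $\sigma c^Td$, so $c^Td=0$.

Hence $\dot C$ is constant almost everywhere on $T$. The convex function $C$ thus has finitely many slopes. Interpolating $x$ at its breakpoints gives an optimal polygon. □

## 3. Converting the parametric problem into a strongly convex form

Fix $\lambda$ and write $\Phi=\Phi_\lambda$. Put $\Lambda=2R^3$, so that $|c^Tu|\le\Lambda-1$ on $U$ and $|\Phi|\le\Lambda$. From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(-\Lambda,\Lambda)$.

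For a polygon $x$, let $C_x(t)=c^Tx(t)$ and

$$\theta_x(p)=\operatorname*{arg\,min}_{0\le t\le1}\big(C_x(t)-pt\big),\qquad -\Lambda<p<\Lambda.\tag{9}$$

The minimizer is unique except for finitely many $p$, which we ignore. Thus $\theta_x$ is a nondecreasing step function whose values are nodes of $x$. It equals $0$ near $-\Lambda$ and $1$ near $\Lambda$.

Let $\check x$ be the polygon that interpolates $x$ at the values of $\theta_x$. Then $C_{\check x}$ is the convex envelope of $C_x$, and $\theta_{\check x}=\theta_x$. Finally, define

$$a(x)=\ell(x(0),x(1))+c^Tx(0)-\Lambda/2,$$

which is an affine function of the endpoints.

**Lemma 3.1.** *Every polygon $x$ satisfies*

$$C_{\check x}(t)=C_x(0)-\Lambda t+\int_{-\Lambda}^{\Lambda}\big(t-\theta_x(p)\big)_+\,dp,\tag{10}$$

$$\Phi(x)\ge\Phi(\check x)=a(x)+\tfrac12\|1-\theta_x\|^2.\tag{11}$$

*Proof.* Let $t$ be a point that is not a node. Then $\theta_x(p)<t$ exactly when $p$ is smaller than the slope of $C_{\check x}$ at $t$. This slope therefore equals $-\Lambda+\operatorname{meas}\{p:\theta_x(p)<t\}$, and integration gives (10).

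A second integration gives the equality in (11). The inequality holds because $C_x\ge C_{\check x}$ and the two polygons have the same endpoints. □

**Theorem 3.2.** *The set $\mathcal S=\{(a(x),\theta_x):x\text{ a polygon}\}$ is convex, and*

$$F(\lambda)=\inf_{(a,\theta)\in\mathcal S}\Big(a+\tfrac12\|1-\theta\|^2\Big).\tag{12}$$

*Moreover, any two polygons $x$ and $y$ satisfy*

$$\|\theta_x-\theta_y\|^2\le4\big(\Phi(x)+\Phi(y)-2F(\lambda)\big).\tag{13}$$

*Proof.* For $0<\sigma<1$, define

$$\xi(p)=(1-\sigma)\big(\theta_x(p),\,x(\theta_x(p))\big)+\sigma\big(\theta_y(p),\,y(\theta_y(p))\big).$$

This map takes finitely many values, all in $X$. By (7) and the convexity of $K$, we have $\xi(p')-\xi(p)\in K$ for $p<p'$. Its first and last values are the corresponding convex combinations of the endpoints of $x$ and $y$. Hence its values are the vertices of a polygon $z$, and $a(z)=(1-\sigma)a(x)+\sigma a(y)$.

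Fix $p$. At every vertex $(t,z(t))$ we have

$$C_z(t)-pt\ \ge\ (1-\sigma)\min_s\big(C_x(s)-ps\big)+\sigma\min_s\big(C_y(s)-ps\big),$$

with equality at the vertex $\xi(p)$. Therefore $\theta_z=(1-\sigma)\theta_x+\sigma\theta_y$, and $\mathcal S$ is convex.

Formula (12) follows from (11) and the density of polygons. For $\sigma=1/2$, (11) and the parallelogram law give

$$F(\lambda)\le a(z)+\tfrac12\|1-\theta_z\|^2\le\tfrac12\big(\Phi(x)+\Phi(y)\big)-\tfrac18\|\theta_x-\theta_y\|^2,$$

which is (13). □

Inequality (13) contains no condition number. Nearly optimal trajectories may be far apart, but their running costs bend at nearly the same times. In particular, all polygons that minimize $\Phi$ have the same function $\theta$.

The theorem also yields an optimality test, analogous to the lower bound of Pullan [18]. Let $x=\check x$ have nodes $0=z_0<\dots<z_M=1$, and let $p_1<\dots<p_M$ be the slopes of $C_x$. For a polygon $y$, put

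$$\Psi(y)=\ell(y(0),y(1))+\sum_{j=1}^M(z_j-z_{j-1})\min_t\big(C_y(t)-p_jt\big).$$

**Lemma 3.3.** *The polygon $x$ minimizes $\Phi$ if and only if $\Psi(x)$ equals*

$$\min_{(t_j,y_j)\in Q_{M+1}}\ \ell(y_0,y_{M+1})+\sum_{j=1}^M(z_j-z_{j-1})\big(c^Ty_j-p_jt_j\big).\tag{14}$$

*For polyhedral data, (14) is a linear program.*

*Proof.* By Theorem 3.2, $x$ is a minimizer exactly when

$$a(y)-a(x)-\langle1-\theta_x,\theta_y-\theta_x\rangle\ge0\qquad\text{for all polygons } y.$$

We have

$$1-\theta_x(p)=\sum_{j=1}^M(z_j-z_{j-1})1_{\{p<p_j\}},\qquad \int_{-\Lambda}^{p}\theta_y=C_y(0)-\min_t\big(C_y(t)-pt\big).$$

Hence $a(y)-\langle1-\theta_x,\theta_y\rangle=\Psi(y)-\Lambda/2$, and the condition says that $x$ minimizes $\Psi$.

The minimizing times in $\Psi(y)$ are nondecreasing in $j$. Sampling $y$ at these times and at $0$ and $1$ gives a point of $Q_{M+1}$ with objective value $\Psi(y)$. Conversely, a point of $Q_{M+1}$ defines a polygon on which $\Psi$ is at most its objective value. So (14) equals $\min\Psi$. □

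## 4. Adaptive discretization method

For a mesh $0=t_0<\dots<t_M=1$, the minimization of $\Phi_\lambda$ over polygons on this mesh is the discrete-time (DT) problem

$$\text{Minimize}\quad \sum_{j=1}^M\frac{t_j-t_{j-1}}2\,c^T(x_{j-1}+x_j)+\ell(x_0,x_M)\tag{15}$$

$$\text{subject to}\quad \frac{x_j-x_{j-1}}{t_j-t_{j-1}}\in U,\qquad (t_j,x_j)\in X,\qquad (x_0,x_M)\in E.\tag{16}$$

It is a feasible convex program, and all its feasible points satisfy (2)-(4) exactly. For polyhedral data it is a linear program, and we always take a vertex solution.

Let $0<\varepsilon\le1/2$ and $L=\log_2(R/\varepsilon)$. The method keeps a polygon $x$, its ratio $\lambda=J(x)$, and a number $\gamma$ that will be shown to bound $-F(\lambda)$.

**Algorithm 4.1.**

*Step 0.* Take a feasible point $x$ of (16) for the mesh $\{0,1\}$. Put $\lambda=J(x)$ and $\gamma=\Lambda$.

*Step 1.* If $\gamma\le\varepsilon G_-$, return $x$.

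*Step 2.* Compute $\theta_x$ for the current $\lambda$. Find a smallest nonempty set $Z$ of nodes of $x$ such that

$$\|\operatorname{dist}(\theta_x,Z)\|^2\le48\gamma.\tag{17}$$

*Step 3.* Let $r$ be the largest power of two with $2\Lambda r^2\le\gamma$. Starting from $[0,1]$, repeatedly bisect every interval $I$ with $11|I|>\operatorname{dist}(I,Z)+r$.

*Step 4.* Solve (15)-(16) on the resulting mesh. Let $x'$ be the solution and $\delta=-\Phi_\lambda(x')$. If $\delta\le3\gamma/8$, replace $\gamma$ by $\gamma/2$. Otherwise replace $x$ by $x'$ and $\lambda$ by $J(x')$. Go to Step 1.

The set of all nodes satisfies (17). The left side of (17) is a sum of terms, each depending on two consecutive points of $Z$ or on its first or last point. Step 2 is therefore solved in polynomial time by dynamic programming.

Each mesh is built anew, so old nodes do not accumulate. No parametric problem is solved to high relative accuracy.

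## 5. Analyzing the accuracy and size of the discrete-time problem

In this section we consider one pass through Steps 2-4, and we assume that

$$\Phi_\lambda(x)=0,\qquad F(\lambda)\ge-\gamma,\qquad \gamma>\varepsilon G_-.\tag{18}$$

**Lemma 5.1.** *Under (18),*

$$\delta\le-F(\lambda)\le\delta+\gamma/8.\tag{19}$$

*Proof.* The first inequality holds because $x'$ is feasible. For the second, let $y$ be any polygon with $\Phi(y)\le0$. By (13), $\|\theta_y-\theta_x\|^2\le8\gamma$.

Let $h(t)$ be the length of a mesh interval containing $t$. Step 3 gives $11h(t)\le\operatorname{dist}(t,Z)+r$. Using (17) and $2\Lambda r^2\le\gamma$, we obtain

$$11\,\|h(\theta_y)\|\le\|\operatorname{dist}(\theta_x,Z)\|+\|\theta_y-\theta_x\|+\sqrt{2\Lambda}\,r\le\big(\sqrt{48}+\sqrt8+1\big)\sqrt\gamma\le11\sqrt\gamma.$$

Let $\tilde y$ be the interpolant of $\check y$ on the mesh. If $\theta\in[t_{j-1},t_j]$, interpolation increases the integral of $t\mapsto(t-\theta)_+$ by

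$$\tfrac12(\theta-t_{j-1})(t_j-\theta)\le h(\theta)^2/8.$$

Thus (10) and (11) give

$$-\delta\le\Phi(\tilde y)\le\Phi(y)+\tfrac18\|h(\theta_y)\|^2\le\Phi(y)+\gamma/8.$$

The infimum of $\Phi(y)$ over these polygons is $F(\lambda)$, which proves (19). □

**Lemma 5.2.** *Under (18), the mesh has $O(|Z|L)$ intervals, and its nodes are dyadic numbers with $O(L)$ bits. If a polygon $y$ with at most $N$ pieces satisfies $J(y)\le\lambda+\varepsilon/\kappa$, then $|Z|\le N+1$.*

*Proof.* A bisected interval $I$ has $|I|>r/11$ and $\operatorname{dist}(I,Z)<11|I|$. So at most $24|Z|$ intervals of each length are bisected. Since $r^2>\gamma/(8\Lambda)>\varepsilon/(16R^4)$, only $O(L)$ lengths occur.

For the second statement, we have

$$\Phi(y)=\mathcal G(y)(J(y)-\lambda)\le\varepsilon G_-<\gamma.$$

Hence (13) gives $\|\theta_x-\theta_y\|^2\le12\gamma$. Replace every node of $y$ by a nearest node of $x$, and call the resulting set $Z'$. It has at most $N+1$ points.

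The values of $\theta_x$ are nodes of $x$, so the triangle inequality gives $\operatorname{dist}(\theta_x(p),Z')\le2|\theta_x(p)-\theta_y(p)|$. Therefore $Z'$ satisfies (17), and $|Z|\le|Z'|$. □

The polygon $y$ in Lemma 5.2 is not known to the algorithm, and it need not minimize $\Phi_\lambda$. Any simple trajectory with a ratio as good as the current one keeps the mesh small.

## 6. Convergence and complexity of the method

**Theorem 6.1.** *Consider problem (1)-(4) under (5). The following statements hold with absolute implied constants.*

*i) Algorithm 4.1 returns a polygon with $J(x)\le J^*+\varepsilon$ after solving $O(L)$ DT problems. Each mesh has $O(N(\varepsilon/\kappa)L)$ intervals.*

*ii) Given $N\ge1$, stop the algorithm early if Step 2 finds $|Z|>N+1$. Then all meshes have $O(NL)$ intervals, and the returned polygon satisfies $J(x)\le\max\{J^*+\varepsilon,\ J_N^*\}$.*

*iii) For rational polyhedral data and $\varepsilon$ a power of two, the running time in (i) is polynomial in $S$, $\log(1/\varepsilon)$ and $N(\varepsilon/\kappa)\le N^*$. In (ii) it is polynomial in $S$, $\log(1/\varepsilon)$ and $N$.*

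*Proof.* We divide the proof into three steps.

*Step 1: correctness.* We claim that $F(\lambda)\ge-\gamma$ throughout. This holds at the start because $|\Phi_\lambda|\le\Lambda$. If $\gamma$ is halved, then (19) gives $-F(\lambda)\le3\gamma/8+\gamma/8=\gamma/2$. If $x$ is updated, then $\delta>0$, so $\lambda$ decreases and $F(\lambda)$ increases.

Thus (18) holds in every pass. When the algorithm stops in Step 1, Lemma 2.2 gives $J(x)\le J^*+\varepsilon$.

*Step 2: the number of passes.* The number $m$ of halvings is $O(L)$. Consider an update with data $(\lambda,\gamma,\delta,x')$ and the next update, with data $(\lambda',\gamma',\delta',x'')$. Here $\lambda'=J(x')=\lambda-\delta/\mathcal G(x')$. By (19),

$$-\delta-\frac\gamma8\le F(\lambda)\le\Phi_\lambda(x'')=-\delta'-\delta\,\frac{\mathcal G(x'')}{\mathcal G(x')},$$

and therefore

$$\frac{\mathcal G(x'')}{\mathcal G(x')}\le1+\frac{\gamma/8-\delta'}{\delta}.$$

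We have $3\gamma/8<\delta\le\gamma$ and $\delta'>3\gamma'/8$. So the quotient is always at most $4/3$, and it is at most $3/4$ when $\gamma'=\gamma$. All denominators lie in $[G_-,G_+]$. Hence there are at most $1+2m+\log_{4/3}\kappa=O(L)$ updates.

*Step 3: the size of the problems.* Since $\lambda\ge J^*$, a polygon with $J\le J^*+\varepsilon/\kappa$ satisfies the hypothesis of Lemma 5.2 in every pass. This proves (i).

If $|Z|>N+1$, the same lemma shows that every polygon with at most $N$ pieces has a ratio larger than $\lambda$. This proves (ii).

For (iii), note that the constraints (16) do not involve $\lambda$. Each $x'$ is a vertex of a polytope determined by the data and a dyadic mesh of the stated size. The bit lengths of $x'$ and $J(x')$ are therefore polynomially bounded and do not grow from pass to pass. Linear programming takes polynomial time [9], and so do Steps 2 and 3. □

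For $N=N(\varepsilon)$, part (ii) gives an $\varepsilon$-optimal control on a mesh within a factor $O(L)$ of the smallest possible one.

For the exact solution we use a theorem of Vavasis [23]: a rational quadratic function, convex or not, has a minimizer of polynomial bit length on a nonempty rational polytope.

**Theorem 6.2.** *Let the data be rational polyhedral and $\mathcal G\equiv1$. Then an optimal polygon with exactly $N^*$ pieces can be computed in time polynomial in $S$ and $N^*$, without prior knowledge of $N^*$. In particular, this holds for the SCLP problem (6) with a bounded control set.*

*Proof.* We take $g=0$ and $g_0=1$, so that $c=f$ does not depend on $\lambda$. By Lemma 2.3, $N^*$ is finite. The objective is a quadratic function on the polytope $Q_{N^*}$. Hence there is an optimal polygon $x^*$ with $N^*$ pieces and with bit length polynomial in $S$ and $N^*$.

The polygon $\check x^*$ is optimal too, so by minimality every node of $x^*$ is a value of $\theta_{x^*}$. An interior node is attained on an interval whose length is the difference of two consecutive slopes of $C_{x^*}$. The nodes $0$ and $1$ are attained on intervals of length at least $1$.

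Consequently there is an integer $b^*$, polynomially bounded in $S$ and $N^*$, with the following property. Every node of $x^*$ has denominator at most $2^{b^*}$, and $\theta_{x^*}$ takes that value on a set of measure at least $2^{-b^*}$.

For $b=1,2,4,\dots$, perform these operations.

1. Run Algorithm 4.1 with $\varepsilon=2^{-5b-5}$, obtaining $x$.
2. Round every node of $x$ to a nearest fraction with denominator at most $2^b$, using continued fractions [9].
3. Solve (15)-(16) on the rounded mesh, obtaining $y$.
4. Test $\check y$ by Lemma 3.3, and stop if it is optimal.

By Theorem 6.1, each round takes time polynomial in $S$, $N^*$ and $b$.

Suppose that $b\ge b^*$. By (13), $\|\theta_x-\theta_{x^*}\|^2\le4\varepsilon$. So every node of $x^*$ lies within

$$(4\varepsilon\,2^b)^{1/2}<2^{-2b-1}$$

of a node of $x$. Distinct fractions with denominators at most $2^b$ differ by at least $2^{-2b}$. The rounded mesh therefore contains all nodes of $x^*$, and $y$ is optimal.

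Thus the procedure stops with $b\le2b^*$. Whenever it stops, (13) gives $\theta_y=\theta_{x^*}$, so $\check y$ has exactly $N^*$ pieces. □

We next turn to the min-max objective $J=\max_{1\le k\le q}\mathcal F_k/\mathcal G_k$. Each ratio has the form (1) and satisfies (5) with the same $R$. The numbers $S$ and $J_N^*$ now refer to this objective. The proof uses an approximate oracle inside the ellipsoid method, as in Carr and Vempala [6].

**Theorem 6.3.** *For rational polyhedral data, a given $N$, and $\varepsilon\le1/2$ a power of two, a polygon with $J\le J_N^*+\varepsilon$ can be computed for the min-max objective in time polynomial in $S$, $N$ and $\log(1/\varepsilon)$.*

*Proof.* Fix $|\lambda|\le R^2$ and put $\Phi^k=\mathcal F_k-\lambda\mathcal G_k$. Let $\eta$ be the largest power of two not exceeding $\varepsilon/(4R)$.

For a rational point $w$ of the unit simplex, apply Theorem 6.1(ii), with tolerance $\eta$, to the objective $\sum_kw_k\Phi^k$ and the denominator $1$. It gives a polygon $x^w$ whose value exceeds that of any polygon with at most $N$ pieces by at most $\eta$. The bit length of $x^w$ has a polynomial bound independent of $w$.

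If $\sum_kw_k\Phi^k(x^w)>\eta$, then every polygon with at most $N$ pieces has some $\Phi^k>0$, and hence $J_N^*\ge\lambda$. Otherwise $w$ violates the linear inequality

$$\sum_kv_k\Phi^k(x^w)\ge2\eta$$

in the variable $v$.

Use these inequalities as cuts in the ellipsoid method on the simplex [9, Chapter 6]. In polynomial time, either the first case occurs, or we obtain polynomially many cuts that have no common solution in the simplex.

In the latter case, the minimax theorem gives a convex combination of the corresponding polygons with $\Phi^k\le2\eta$ for all $k$. It is found by linear programming. This combination is a polygon with $J\le\lambda+2\eta R\le\lambda+\varepsilon/2$.

Bisection on $\lambda\in[-R^2,R^2]$, down to an interval of length at most $\varepsilon/2$, completes the proof. □

## 7. Examples

The two examples below show the limits of Theorems 6.1 and 6.2. Both have a constant denominator.

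**Example 7.1.** *Approximating the optimal value of (6), with rational data and a bounded control set, to a precision given in binary is PSPACE-hard under Turing reductions. Moreover, $N^*$ can be exponential in the size of the construction below.*

Exponentially many breakpoints are familiar from parametric linear programming [14]. For the hardness we use the following consequence of Barrington's theorem [3], due to Cai and Furst [5] (see also [11]). Given a language in PSPACE and an input, one can construct in polynomial time a Boolean circuit that maps $k\in\{0,\dots,2^q-1\}$ to a permutation $\pi_k$ of $\{1,\dots,5\}$. The input is accepted exactly when $\pi_{2^q-1}\circ\dots\circ\pi_0$ fixes $1$.

*The clock.* Put $\nu=2^{q+1}$ and $s_k=(2k+1)/\nu$. Let $\tau(t)=2t-(4t-2)_+$ be the tent map. Its $(q+1)$-st iterate $w^*$ has slopes $\pm\nu$, equals $1$ at the points $s_k$, and vanishes at the multiples of $2^{-q}$.

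For $0\le i<q$, the $i$-th iterate at $s_k$ differs from $1/2$ by at least $1/\nu$. The signs of these differences give the Gray code of $k$. Thresholds with this margin, and Boolean gates, can be expressed by positive parts of affine functions.

We can therefore construct a recursion of polynomial size,

$$z_j^*(t)=\big(\varphi_j(t,z_1^*(t),\dots,z_{j-1}^*(t))\big)_+,\qquad j=1,\dots,m,$$

with rational affine $\varphi_j$. Its components include $w^*$ and functions $y_{ab}^*$, $1\le a,b\le5$, with $y_{ab}^*(s_k)=0$ if $\pi_k(a)=b$ and $y_{ab}^*(s_k)=1$ otherwise. Let $B\ge\nu$ be an integer of polynomial bit length that bounds the coefficients of the $\varphi_j$, and the values and Lipschitz constants of the $z_j^*$.

*The problem.* The states are $z_1,\dots,z_m$, which include $w$ and the $y_{ab}$, together with $r,r'\in[0,1]^5$. The initial values are $z(0)=z^*(0)$ and $r(0)=r'(0)=e_1$. The constraints are

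$$0\le z_j\le B,\qquad z_j\ge\varphi_j(t,z_1,\dots,z_{j-1}),\qquad |\dot z_j|\le B,$$

$$|\dot r_a|\le\nu-\dot w,\qquad |\dot r_a'|\le\nu+\dot w,$$

$$|r_a'-r_a|\le w,\qquad |r_b'-r_a|\le y_{ab}+B(1-w).$$

They are separated. Subtracting affine functions of $t$ from the states makes the controls nonnegative and gives the form (6).

There is a feasible trajectory with $z=z^*$. While $w^*$ rises to its $k$-th peak, keep $r$ fixed and move $r'$ linearly from $r$ to the vector obtained by permuting $r$ by $\pi_k$. While $w^*$ falls, keep $r'$ fixed and move $r$ linearly to $r'$.

Only the last constraint needs checking. If $\pi_k(a)=b$, its left side is at most $1-w^*$ during this period. Otherwise $y_{ab}^*\ge1-B(1-w^*)/\nu$, so its right side is at least $1$. This trajectory ends with $r_1(1)=1$ if the input is accepted, and with $r_1(1)=0$ if it is rejected.

*The estimate.* Let $\beta=1/(8B)$ and $\mathcal F_0=\int_0^1\sum_j\beta^jz_j\,dt$. For a feasible trajectory, the errors $d_j=z_j-z_j^*$ satisfy $d_j\ge-B\sum_{i<j}|d_i|$. Hence $|d_j|\le d_j+2B\sum_{i<j}|d_i|$. Multiplying by $\beta^j$ and summing gives

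$$\sum_j\beta^jd_j\ge\frac12\sum_j\beta^j|d_j|.\tag{20}$$

So $\mathcal F_0$ is minimized exactly when $z=z^*$, and $N^*\ge2^{q+1}$.

Put $\rho=1/(\nu(B+6))$ and $\eta=\beta^m\rho^2/(8B)$. The $d_j$ are $2B$-Lipschitz. If some $|d_j|$ exceeds $\rho$ at some time, then (20) shows that $\mathcal F_0$ exceeds its minimum by at least $\eta$.

Suppose instead that all $|d_j|\le\rho$. In one period, each component of $r$ moves by at most $2\rho$ during the rise, and the copy at the peak has error at most $(B+1)\rho$. Each component of $r'$ moves by at most $2\rho$ during the fall, and the copy at the end has error at most $\rho$. After $2^q$ periods the total error is at most $2^q(B+6)\rho=1/2$. For a rejected input this gives $r_1(1)\le1/2$.

The optimal values of $\mathcal F_0$ and $\mathcal F_0+2\eta(1-r_1(1))$ are therefore equal for an accepted input, and differ by at least $\eta$ for a rejected one. Since $\eta$ has polynomial bit length, the claim follows. □

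**Example 7.2.** *Suppose that one equation $\dot v=x_1$ may be added to (1)-(4), with $v$ allowed in the objective. Unless P = NP, no algorithm then approximates the optimal value within $\varepsilon$ in time polynomial in $S$, $\log(1/\varepsilon)$ and the least number of constant pieces of an optimal control.*

Pardalos and Vavasis [16] proved that it is NP-hard to minimize $b(z)-a(z)^2$ over a rational polytope $P$, where $a$ and $b$ are affine (see also [15]). By [23], the minimum has polynomial bit length. After shifting and scaling, it is thus NP-hard to distinguish a minimum $\ge0$ from a minimum $\le-\sigma$. Here $0\le a\le1$ on $P$, and $\sigma\in(0,1]$ is known and has polynomial bit length.

Let $U=\{u_1(1,z):0\le u_1\le1,\ z\in P\}$, which is a polytope with an explicit description. Let $\bar a$ and $\bar b$ be the linear forms with $\bar a(1,z)=a(z)$ and $\bar b(1,z)=b(z)$. Consider

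$$\text{Minimize}\quad\int_0^1\big(t^2u_1-2t\,\bar a(u)+\bar b(u)\big)\,dt,\qquad u(t)\in U.$$

With $\dot x=u$, $\dot v=x_1$ and zero initial values, we have

$$\int_0^1t^2u_1\,dt=x_1(1)-2v(1)+2\int_0^1v\,dt.$$

The other two terms are of the type in (6), so the problem has the stated form. Its integrand at $u=u_1(1,z)$ equals

$$u_1\big((t-a(z))^2+b(z)-a(z)^2\big).$$

In the first case the constant control $u=0$ is optimal, with value $0$. In the second case, use a minimizing $z$ on an interval of length $\sqrt\sigma/2$ adjacent to $a(z)$, and $u=0$ elsewhere. This gives a value at most $-\sigma^2/4$.

Run the supposed algorithm with $\varepsilon\le\sigma^2/16$, for the time it needs when an optimal control has one piece. The first case holds exactly when it stops and returns a value at least $-\varepsilon$. This decides an NP-hard problem in polynomial time. □

## 8. Conclusions

We have shown that the parametric form of a separated CTFP problem is strongly convex in the function $\theta$. This allows the switching times to be located with no assumption of uniqueness or nondegeneracy. For rational polyhedral data, the optimal ratio is computed in time polynomial in the input size, the number of requested digits and the number of pieces of an optimal control. SCLP problems with linear data and bounded controls are solved exactly in output-polynomial time. The two examples show that, under standard complexity assumptions, the dependence on the output cannot be dropped and the dynamics cannot be extended to general linear systems.

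The results are theoretical, and we have not tested the method numerically. It remains open whether the factor $L$ in the mesh size can be removed, and whether $N^*$ is polynomially bounded for the network problems of [8].
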